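# Inverse-Free Weights Are Optimal for Treatment Effects When Covariates Outnumber Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating an average treatment effect (ATE) from observational data usually involves dividing by a propensity score. The Robust Causal Learning (RCL) method of Huang, Leung, Wu and Yan replaces this division by a polynomial of degree $r$ and leaves the best $r$ open. We ask whether a polynomial weight can ever be the best that *any* estimator can do. We take the design on which RCL was tested, Gaussian covariates with dense linear assignment scores, and let the dimension $p$ exceed the sample size $N$. We show that: i) for arbitrary bounded outcomes and $N^{1+1/(r+1)}\ll p\ll N^{1+1/r}$, a polynomial weight of degree $r$ is asymptotically minimax, with the exact constant; ii) for softmax assignment, uniform consistency is possible if and only if $p\le N^{1+o(1)}$, and at $p=N\log^aN$, $a\ge1$, the minimax squared error is $N^{-1/a+o(1)}$; iii) for argmax assignment, which has no overlap, and outcome regressions of degree $r$, the minimax squared error has order $\min\{1,N^{-1}(1+p/N)^r\}$. In the last case $N\gg p^{r/(r+1)}$ samples are necessary and sufficient, although the regression has about $p^r$ coefficients.

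## 1 Introduction

Decision makers often record more about each individual than they can learn from. A lending platform may set credit limits by scores that combine thousands of weak features. It may know the distribution of these features well and yet observe treatments and outcomes for only a small cohort. Neither the propensity score nor the outcome regression can then be estimated consistently. If the largest score decides the treatment, there is no overlap either.

Inverse Probability Weighting (IPW) and Double Machine Learning (DML) [2] both divide by an estimated propensity score. Motivated by the resulting instability and by higher-order orthogonality [3], Huang, Leung, Wu and Yan [1] proposed RCL, whose weights are polynomials. Such weights look like a compromise that accepts bias in exchange for stability. This raises a question. *Is there a regime in which the data contain no usable information beyond a polynomial weight, and if so, what determines its degree?*

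Several lines of work bear on this question. For unrestricted outcomes, root-$N$ estimation is known under a sparse logistic propensity [4], and under a dense one when $N\gtrsim p^{3/2}$ [5]. The closest results treat $p\asymp N$ with Gaussian covariates. Celentano and Wainwright [6] obtain consistency for a linear outcome model. Chen, Liu and Mukherjee [7] obtain root-$N$ moment estimators when both nuisance functions are generalized linear models. Without overlap, Cai et al. [8] identify the ATE for polynomial regressions under general designs, with sample bounds that grow with the entropy of the outcome class. To our knowledge, the minimax risk for dense assignment with $p\gg N$ has not been determined for unrestricted outcomes or for polynomial regressions of degree at least two.

Our tools have known origins. Estimating inner products from about $\sqrt p$ samples goes back to Dicker [9] and Kong and Valiant [10], and the upper bound for $r=1$ is essentially theirs. Products over distinct observations underlie higher-order influence functions [11]. The duality between polynomial approximation and moment matching comes from [12], [13], and was used for the ATE with discrete covariates in [14]. Our bound on the posterior adapts the hypercontractive argument of Kahn, Kalai and Linial [15].

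This paper makes the following contributions.

1. We construct inverse-free weights that are exactly unbiased for any polynomial of the unknown assignment index.
2. We prove that an outcome signal orthogonal to the polynomials of degree below $k$ is undetectable once $(p/N)^k\gg N$. This bound applies to all estimators.
3. We deduce the exact limiting minimax risk for bounded outcomes. The optimal degree is the integer part of $\log N/\log(p/N)$.
4. We obtain the minimax rate, for all $N$ and $p$, under deterministic assignment with polynomial regressions.

Section 2 gives the model, Section 3 the estimator and Section 4 the minimax results. Section 5 works out examples. The longer proofs are in the appendices.

## 2 Problem Formulation and Assumptions

### 2.1 The Problem Setup

We observe i.i.d. copies $W_1,\dots,W_N$ of $W=(Y,D,Z)$, where $D\in\{1,\dots,n\}$ is the treatment and $Y=Y^D$ is the factual outcome. Put $g^i(Z)=\mathbb E[Y^i\mid Z]$ and $\theta^i=\mathbb E Y^i$. The ATE between two treatments is $\theta^i-\theta^j$.

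**Assumption 1 (Design).** $Z\sim\mathcal N(0,I_p)$. A Gaussian design with known mean and covariance reduces to this by whitening.

**Assumption 2 (Ignorability).** $(Y^1,\dots,Y^n)\perp\!\!\!\perp D\mid Z$.

**Assumption 3 (Index assignment).** $\mathbb P(D=j\mid Z)=\Lambda_j(S)$, where $S=U^\top Z$ and $U$ is an unknown $p\times q$ matrix with orthonormal columns. Each $\omega_j=\mathbb P(D=j)$ is positive, and there is a map $t:\{1,\dots,n\}\to\mathbb R^q$ with $\mathbb E[t(D)S^\top]=I_q$.

The last condition says that the treatment groups differ in mean along every direction of the index. We assume neither sparsity nor positivity. The link $\Lambda$ is fixed and is treated as known until Proposition 9.

For the following examples, let $q=n-1$, let $e_1=0$, and let $e_2,\dots,e_n$ be the standard basis of $\mathbb R^q$. Let $B$ be an invertible $q\times q$ matrix.

**Example 1 (Softmax).** $\Lambda_j(s)\propto\exp\{e_j^\top(a+Bs)\}$. This covers every multinomial logit whose $n-1$ coefficient differences are linearly independent.

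**Example 2 (Argmax).** $D=\arg\max_je_j^\top BS$. Every propensity score is 0 or 1. The simulations in [1] assign treatment in this way, with $n=3$.

Both examples satisfy Assumption 3 with $t(j)=M^{-1}e_j$, where $M=\mathbb E[e_DS^\top]$. To see that $M$ is invertible, fix $v\ne0$ and put $x=Bv$. Along almost every line in direction $v$, the function $x^\top\mathbb E[e_D\mid S=s]$ is the derivative of a convex function. It increases from $\min_jx^\top e_j$ to the strictly larger $\max_jx^\top e_j$. Its covariance with $v^\top S$, which is $x^\top Mv$, is therefore positive.

We study two classes of outcomes. In each, the condition holds for every treatment $j$.

- $\mathcal B$: $|Y^j|\le1$, with no other restriction.
- $\mathcal G_r$: $\mathbb E(Y^j)^4\le1$, and $g^j$ is a polynomial on $\mathbb R^p$ of degree at most $r$.

For a class $\mathcal G$, the minimax risk is
$$\mathcal R(\mathcal G)=\inf_{\hat\theta}\ \sup_{U,\ \mathcal G}\ \mathbb E(\hat\theta-\theta^i)^2 .$$

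We fix $i$ and write $\lambda=\Lambda_i$ and $\kappa=1+p/N$. The polynomials on $\mathbb R^q$ of degree at most $r$ form the space $\mathcal P_r$. Unless stated otherwise, expectations and norms $\|\cdot\|_\nu$ of functions refer to the standard Gaussian law, and tensors carry the Euclidean norm. Positive constants $c,C$ may depend on the link and, for $\mathcal G_r$, on $r$.

### 2.2 Inverse Weights and Polynomial Weights

By ignorability, a weight $w(S)$ has bias
$$\mathbb E[\mathbf 1_{\{D=i\}}Yw(S)]-\theta^i=\mathbb E[\{\lambda(S)w(S)-1\}g^i(Z)].\tag{1}$$
IPW removes the bias by taking $w=1/\lambda$. In Algorithm 1 of [1], after averaging over the random draws, each treated residual instead receives a weight that is a polynomial of degree $r$ in the fitted propensity. We keep the polynomial form but take the index $S$ as its argument. Equation (1) then suggests one polynomial for each outcome class.

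**Definition 1 (Approximation Error).** $\mathcal E_r^i=\min_{w\in\mathcal P_r}\mathbb E|1-\lambda(S)w(S)|$.

**Definition 2 (Balancing Polynomial).** $w_r$ is the element of $\mathcal P_r$ such that $\mathbb E[\lambda w_rP]=\mathbb E P$ for all $P\in\mathcal P_r$.

The polynomial $w_r$ exists and is unique, because $\mathbb E[\lambda P^2]>0$ for every nonzero polynomial $P$.

## 3 The Proposed Method

### 3.1 Construction of the Weight

When $p\gg N$, the index $U^\top z$ cannot be estimated accurately. Every individual nevertheless supplies an unbiased estimate of it:
$$\zeta_l(z)=t(D_l)\,Z_l^\top z,\qquad \mathbb E\zeta_l(z)=\mathbb E[t(D)S^\top]U^\top z=U^\top z.$$
Here we used that $Z-US$ is centered and independent of $(S,D)$. Products over distinct individuals are therefore unbiased for monomials of the index.

Take disjoint subsamples $\mathscr I$ and $\mathscr J$ of size $L=\lfloor N/2\rfloor$, and write $(L)_d=L!/(L-d)!$. For $w\in\mathcal P_r$, define
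$$\hat w(z)=\sum_{d=0}^r\frac1{(L)_d}\sum_{l_1<\dots<l_d\in\mathscr J}\nabla^dw(0)\big[\zeta_{l_1}(z),\dots,\zeta_{l_d}(z)\big].\tag{2}$$

### 3.2 Establishment of the Estimator

The estimator is
$$\hat\theta^i_w=\frac1L\sum_{m\in\mathscr I}\mathbf 1_{\{D_m=i\}}Y_m\,\hat w(Z_m).\tag{3}$$

**Theorem 1 (Bias and Variance).** *Let $w\in\mathcal P_r$, $N\ge4r+2$ and $\mathbb E(Y^i)^4\le1$. Then $\mathbb E\hat w(z)=w(U^\top z)$, the bias of $\hat\theta_w^i$ equals (1), and*
$$\operatorname{Var}\hat\theta^i_w\le\frac{C\,3^r}{N}\sum_{d=0}^r\frac{(C\kappa)^d}{d!}\,\mathbb E\|\nabla^dw(S)\|^2,$$
*where $C$ depends only on $\tau=\max_j|t(j)|$. For a fixed $w$, the variance is $O(\kappa^{\deg w}/N)$.*

The proof is in Appendix A. Algorithm 1 computes (3) in $O(N^2(p+(r+1)^q))$ operations.

> **Algorithm 1.** Computing $\hat\theta^i_w$ for $w(s)=\sum_{|\alpha|\le r}w_\alpha s^\alpha$.
> 1. Split the data into $\mathscr I$ and $\mathscr J$.
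> 2. For each $m\in\mathscr I$ with $D_m=i$, expand $\prod_{l\in\mathscr J}\{1+x^\top\zeta_l(Z_m)\}$ in $x\in\mathbb R^q$, discarding degrees above $r$. Let $E_\alpha$ be the coefficient of $x^\alpha$.
> 3. Set $\hat w(Z_m)=\sum_\alpha w_\alpha\,\alpha!\,E_\alpha/(L)_{|\alpha|}$.
> 4. Return (3).

## 4 Theoretical Analysis

### 4.1 Preliminary Results

**Lemma 2.** *Let $\mathbb P$ and $\mathbb P'$ be mixtures of sampling laws in the model. Suppose the target equals $\vartheta$ throughout the first mixture and $\vartheta'$ throughout the second. Then*
$$\mathcal R\ge\tfrac14(\vartheta-\vartheta')^2\{1-\mathrm{TV}(\mathbb P,\mathbb P')\}.$$
*In particular, $\mathcal R\ge c/N$ for both outcome classes.*

*Proof.* Integrate $(\hat\theta-\vartheta)^2+(\hat\theta-\vartheta')^2\ge(\vartheta-\vartheta')^2/2$ against $\min(d\mathbb P,d\mathbb P')$. For the last claim, let $Y^i=\pm1$ be independent of $(D,Z)$, with mean $N^{-1/2}$ or $0$. The Kullback–Leibler divergence is at most 1, and Pinsker's inequality gives $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. ∎

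**Lemma 3.** *Under argmax assignment, $w_r$ has degree exactly $r$.*

*Proof.* Here $\lambda=\mathbf 1_K$ almost everywhere, where $K$ is a closed convex cone with nonempty interior contained in a half-space $\{v^\top s\ge0\}$. Let $u$ be the projection of $v$ onto $K$. Then $u\in K$ and $u^\top s\ge v^\top s$ on $K$, so $u^\top s>0$ in the interior of $K$.

Suppose $w=w_r$ has degree below $r$. Then $P=(u^\top s)w-\partial_uw$ lies in $\mathcal P_r$, and $\mathbb EP=0$ by Gaussian integration by parts. With $\phi$ the Gaussian density,
$$2\,\mathbb E[\lambda wP]=\int_K(u^\top s)\,w^2\phi-\int_K\partial_u(w^2\phi).$$
The first integral is positive because $w\ne0$. The second is nonpositive, since a line parallel to $u$ that enters $K$ never leaves it. Hence $\mathbb E[\lambda wP]>\mathbb EP$, contradicting Definition 2. ∎

All our lower bounds beyond $c/N$ come from the next result, which is proved in Appendix B.

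**Proposition 4 (Undetectable Signals).** *Let $k\ge1$, and let $Q$ be a positive probability mass function on a countable subset of $\mathbb R$. Let $h_{j,y}:\mathbb R^q\to\mathbb R$ satisfy:*

- *(a) $y\mapsto Q(y)+h_{j,y}(s)$ is a probability mass function for all $j$ and $s$;*
- *(b) $\mathbb E[\Lambda_jh_{j,y}P]=0$ for all $j$, $y$ and $P\in\mathcal P_{k-1}$;*
- *(c) $\chi:=\sum_{j,y}\|h_{j,y}\|_4^2/Q(y)\le n$.*

*Draw $U$ from the prior in Appendix B, and let $\mathbb P_h$ be the law of the sample when $\mathbb P(Y^j=y\mid Z,U)=Q(y)+h_{j,y}(U^\top Z)$. Then*
$$\mathrm{KL}(\mathbb P_h\,\|\,\mathbb P_0)\le CN\chi\big(\delta^k+e^{-c/\delta}+e^{-N/2}\big),\qquad\delta=C_0\Big(\frac Np+\sqrt{\frac kp}\Big),$$
*where $c,C,C_0$ depend only on the link.*

### 4.2 Minimax Results

In the asymptotic statements, $N\to\infty$ and $p=p_N$.

**Theorem 5 (Exact Risk).** *Fix $r\ge0$.*

1. *If $p\ll N^{1+1/r}$ (no condition when $r=0$), then $\limsup\mathcal R(\mathcal B)^{1/2}\le\mathcal E^i_r$. This is achieved by (3) with the minimizer in Definition 1.*
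2. *If $p\gg N^{1+1/(r+1)}$, then $\liminf\mathcal R(\mathcal B)^{1/2}\ge\mathcal E_r^i$.*

*Hence, when $N^{1+1/(r+1)}\ll p\ll N^{1+1/r}$,*
$$\mathcal R(\mathcal B)^{1/2}\longrightarrow\min_{w\in\mathcal P_r}\mathbb E\,|1-\lambda(S)w(S)|.$$
*For the ATE $\theta^i-\theta^j$, the same statements hold with $\mathcal E^i_r+\mathcal E_r^j$.*

*Proof.* In part 1, the bias is at most $\mathcal E_r^i$ by (1), and the variance is $O(\kappa^r/N)\to0$ by Theorem 1.

For part 2, $\mathcal E^i_r$ is the $L^1$ distance from $1$ to the subspace $\lambda\mathcal P_r$. By the Hahn–Banach theorem there is a function $h$ with
$$|h|\le1,\qquad \mathbb E[\lambda hP]=0\ \ \text{for all }P\in\mathcal P_r,\qquad\mathbb Eh=\mathcal E_r^i.$$
Take $Q(\pm1)=1/2$ and $h_{i,y}=yh/2$, leaving the other treatments unperturbed. Then $g^i=h(S)$ and $\chi\le1$. With $k=r+1$, the condition on $p$ gives $N(N/p)^k\to0$ and $Np^{-k/2}\to0$. Since $e^{-c/\delta}=O(\delta^k)$, Proposition 4 gives $\mathrm{KL}(\mathbb P_{\pm h}\|\mathbb P_0)\to0$.

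Thus $\mathrm{TV}(\mathbb P_h,\mathbb P_{-h})\to0$, while the targets are $\pm\mathcal E_r^i$. Lemma 2 gives the bound. For the ATE, subtract two estimators in part 1. In part 2, also perturb treatment $j$ by minus its own dual function, so that $\chi\le2$. ∎

**Corollary 6 (Consistency Boundary).** *Suppose that $\lambda>0$ almost everywhere and that $1/\lambda$ is not almost everywhere equal to a polynomial, as in Example 1. Then $\mathcal R(\mathcal B)\to0$ if and only if $\limsup\log p/\log N\le1$.*

*Proof.* A bounded $h$ with $\lambda h$ orthogonal to all polynomials vanishes almost everywhere. Hence $\bigcup_r\lambda\mathcal P_r$ is dense in $L^1$ and $\mathcal E^i_r\to0$. Sufficiency follows by applying part 1 of Theorem 5 for every $r$. If $p\ge N^{1+\epsilon}$ along a subsequence, apply part 2 with $1/(r+1)<\epsilon$, and note that $\mathcal E_r^i>0$. ∎

Inside this boundary, the degree must grow with $N$.

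**Theorem 7 (Softmax Assignment).** *In Example 1, suppose $N\log N\le p\le N^{1+o(1)}$, and put $r_*=\log N/\log(p/N)$. Then*
$$\mathcal R(\mathcal B)=\exp\{-(1+o(1))\,r_*\log r_*\}.$$
*This is achieved by (3) with the Taylor polynomial of $1/\lambda$ of degree $\lfloor r_*\rfloor$. In particular, if $p\sim N\log^aN$ with $a\ge1$ in this range, then $\mathcal R(\mathcal B)=N^{-1/a+o(1)}$.*

**Theorem 8 (Polynomial Outcomes).** *Let $\bar r=\deg w_r$. For all $N\ge1$ and $p\ge q$,*
$$\mathcal R(\mathcal G_r)\asymp\min\Big\{1,\ \frac1N\Big(1+\frac pN\Big)^{\bar r}\Big\}.$$
*For $N\ge4r+2$, the estimator $\hat\theta^i_{w_r}$ is exactly unbiased. Under argmax assignment $\bar r=r$, so uniform consistency holds if and only if $N\gg p^{r/(r+1)}$.*

These theorems are proved in Appendices C and D. The softmax and argmax rates also hold for the ATE, since the other treatments have mean zero in the lower bound constructions. Finally, the link parameters can be estimated, as shown in Appendix E.

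**Proposition 9 (Unknown Link Parameters).** *In Example 1, the upper bounds of Theorem 5 (for $r\ge1$) and Theorem 7 are attainable when $(a,B)$ is known only to lie in a compact set on which $B$ is invertible. In Example 2 with $n=3$, the same is true of Theorem 8 when $B$ lies in a compact set of invertible matrices.*

## 5 Worked Examples

**The optimal degree.** For bounded outcomes and $p\asymp N^\gamma$, Theorem 5 gives the following degrees.

| $\gamma$ | $(2,\infty)$ | $(3/2,2)$ | $(4/3,3/2)$ | $(5/4,4/3)$ |
|---|---|---|---|---|
| Minimax degree | 0 | 1 | 2 | 3 |

At $p=N^{1.4}$, for example, no combination of regressors and classifiers improves on the limiting worst-case error of a quadratic weight.

**A threshold rule.** Suppose an individual is treated exactly when $u^\top Z>0$, for an unknown unit vector $u$. Take $t=\sqrt{\pi/2}$ for treated individuals and $t=-\sqrt{\pi/2}$ for controls. Solving the equations in Definition 2 gives
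$$w_1(s)=\frac{2(\pi-\sqrt{2\pi}\,s)}{\pi-2},\qquad w_2(s)=\frac{2(s^2-\sqrt{2\pi}\,s+\pi-2)}{\pi-3}.$$
To form $\hat w_2$, replace $s$ by the mean of the $\zeta_l$ and $s^2$ by the mean of $\zeta_l\zeta_{l'}$ over $l\ne l'$. The resulting estimator is unbiased for every quadratic regression in every dimension.

**The design of [1].** That design has three treatments, argmax assignment and quadratic regressions, so it belongs to $\mathcal G_2$ after rescaling the outcome. Relative to that scale, its ATEs can be estimated with squared error $O(N^{-1}+p^2N^{-3})$, although positivity fails everywhere. The lower bound concerns the whole class $\mathcal G_2$ and does not assume the Gaussian noise used in [1].

## 6 Conclusions

When covariates outnumber samples, the data reveal how the outcome depends on the assignment index only up to degree about $\log N/\log(p/N)$. Polynomial weights of that degree attain the minimax risk. For polynomial regressions they also remove the need for overlap, with a sample size sublinear in the dimension. These conclusions concern the weights (2), and we do not claim that the RCL estimator itself is minimax.

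The upper bounds use a known Gaussian design, and extending them to other designs is open. At a transition $p\asymp N^{1+1/r}$, Theorem 5 places the limiting error between $\mathcal E^i_r$ and $\mathcal E^i_{r-1}$ without identifying it. We have not studied finite-sample performance numerically.

## Appendix A: Proof of Theorem 1

We use Gaussian hypercontractivity [16]: a polynomial $P$ of degree at most $d$ satisfies
$$\|P\|_\nu\le(\nu-1)^{d/2}\|P\|_2\qquad(\nu\ge2).\tag{4}$$
Also, for $P$ of degree at most $r$ on $\mathbb R^p$, integration by parts gives
$$\mathbb E[|Z|^2P^2]=p\,\mathbb EP^2+2\,\mathbb E[P\,Z^\top\nabla P]\le p\,\mathbb EP^2+\tfrac12\mathbb E[|Z|^2P^2]+2\,\mathbb E|\nabla P|^2.$$
The Hermite expansion shows that $\mathbb E|\nabla P|^2\le r\,\mathbb EP^2$. Therefore
$$\mathbb E[|Z|^2P^2]\le(2p+4r)\,\mathbb EP^2.\tag{5}$$

Put $s=U^\top z$. Expression (2) is unchanged if we replace $\nabla^dw(0)$ by $\nabla^dw(s)$ and each $\zeta_l$ by $\zeta_l-s$. Indeed, both versions are symmetric in the $\zeta_l$, affine in each, and equal to $w(\zeta)$ when all $\zeta_l=\zeta$. By polarization, these properties determine the function.

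Let $X_l=Z_lt(D_l)^\top-U$, so that $\zeta_l-s=X_l^\top z$. Let $T_d(z)=z^{\otimes d}\otimes\nabla^dw(s)$, viewed as an element of $(\mathbb R^{p\times q})^{\otimes d}$. Then
$$\hat w(z)=\sum_{d=0}^rH_d(T_d(z)),\qquad H_d(A)=\frac1{(L)_d}\sum_{l_1<\dots<l_d}\langle A,X_{l_1}\otimes\dots\otimes X_{l_d}\rangle.$$
The $X_l$ are independent and centered. Hence $\mathbb E\hat w(z)=w(s)$, which gives the bias.

For every matrix $A$ we have $\mathbb E\langle A,X_l\rangle^2\le\tau^2\mathbb E|A^\top Z|^2=\tau^2\|A\|^2$. This operator bound tensorizes, and terms with different index sets are orthogonal. Since $(L)_d\ge(L/2)^d$,
$$\mathbb EH_d(A)^2\le\frac{(2\tau^2/L)^d}{d!}\|A\|^2.$$
Write $\Xi=\mathbf 1_{\{D=i\}}Y$. Conditioning on the subsample $\mathscr J$ gives
$$\operatorname{Var}\hat\theta_w^i\le\frac1L\sum_{d=0}^r\frac{(2\tau^2/L)^d}{d!}\mathbb E[\Xi^2\|T_d(Z)\|^2]+\sum_{d=1}^r\frac{(2\tau^2/L)^d}{d!}\|\mathbb E[\Xi T_d(Z)]\|^2.\tag{6}$$
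The coordinates of $Z$ are orthonormal, so Bessel's inequality in one factor of $Z^{\otimes d}$ gives
$$\|\mathbb E[\Xi T_d(Z)]\|^2\le\mathbb E[\Xi^2|Z|^{2d-2}\|\nabla^dw(S)\|^2].$$
For $b\le d$, each entry of $Z^{\otimes b}\otimes\nabla^dw(S)$ has degree at most $r$. Cauchy–Schwarz, (4) with $\nu=4$, and $b$ applications of (5) give
$$\mathbb E[\Xi^2|Z|^{2b}\|\nabla^dw(S)\|^2]\le3^r(2p+4r)^b\,\mathbb E\|\nabla^dw(S)\|^2.$$
Insert this in (6), with $b=d$ in the first sum and $b=d-1$ in the second, and use $(2p+4r)/L\le C\kappa$. ∎

## Appendix B: Proof of Proposition 4

**The prior.** Take $q$ disjoint blocks of $b=\lfloor p/q\rfloor$ coordinates. Column $a$ of $U$ equals $x^{(a)}/\sqrt b$ on block $a$ and zero elsewhere, where $x=(x^{(1)},\dots,x^{(q)})$ is uniform on $\{\pm1\}^{qb}$. We write $\mathbb E_x$ for this average.

**Step 1: reduction to predicting one outcome.** Let $\mu$ be the posterior of $U$ under $\mathbb P_h$ given $W_1,\dots,W_{N-1}$. For a function $\varphi$ on $\mathbb R^q$, put $\mu\varphi=\int\varphi(U^\top Z_N)\,\mu(dU)$. Define
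$$\bar\pi_j=\mu\Lambda_j,\qquad A_{j,y}=\mu(\Lambda_jh_{j,y}).$$
The vector $Z_N$ is independent of $U$ and the earlier data. Given $Z_N$ and those data, $D_N=j$ has probability $\bar\pi_j$. Given also $D_N=j$, the event $Y_N=y$ has probability $Q(y)+A_{j,y}/\bar\pi_j$.

The covariates and treatments have the same joint law under $\mathbb P_h$ and $\mathbb P_0$. Under $\mathbb P_0$, the outcomes are independent of them and i.i.d. with law $Q$. Apply the chain rule for KL to the outcomes. By convexity, each term can only increase if we condition on all the other outcomes. Exchangeability and the chi-square bound on KL then give
$$\mathrm{KL}(\mathbb P_h\|\mathbb P_0)\le N\sum_{j,y}\frac1{Q(y)}\,\mathbb E\Big[\frac{A_{j,y}^2}{\bar\pi_j}\Big],\tag{7}$$
with $0/0=0$. By Cauchy–Schwarz and Jensen,
$$A_{j,y}^2/\bar\pi_j\le\mu(h_{j,y}^2),\qquad\|\mu(h_{j,y}^2)\|_2\le\|h_{j,y}\|_4^2.\tag{8}$$
Thus (7) is always at most $N\chi$. We may therefore assume that $\delta$ is below a small constant.

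**Step 2: the posterior is spread out.** Consider the reference law under which $Z$ is Gaussian, $D$ is uniform and $Y\sim Q$, all independent. Let $\ell(x)$ be the likelihood of the first $N-1$ observations relative to this law. Put $\bar\ell=\mathbb E_x\ell$, so that the posterior density is $f=\ell/\bar\ell$.

The likelihood of one observation has reference second moment
$$n\,\mathbb E\sum_j\Lambda_j^2\Big(1+\sum_yh_{j,y}^2/Q(y)\Big)\le n(1+\chi)\le n+n^2.$$
Hence $\mathbb E_x\ell^2/\bar\ell$ has $\mathbb P_h$-expectation at most $(n+n^2)^N$. Also $\mathbb P_h(\bar\ell<e^{-N})\le e^{-N}$. By Markov's inequality, the event
$$G=\{\mathbb E_xf^2\le e^{KN}\},\qquad K=2+\log(n+n^2),$$
has probability at least $1-2e^{-N}$. In Steps 3–5 we fix earlier data in $G$.

**Step 3: two posterior draws are nearly orthogonal.** Draw $x,x'$ independently from $\mu$, and put $R_a=\langle x^{(a)},x'^{(a)}\rangle/b$. The marginal density $f_a$ of block $a$ satisfies $\mathbb E_xf_a^2\le e^{KN}$ by Jensen's inequality.

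Bonami's inequality [16], [17] states that the Walsh coefficients of a function on the uniform cube satisfy
$$\sum_T\varepsilon^{|T|}\hat f_a(T)^2\le(\mathbb E_x|f_a|^{1+\varepsilon})^{2/(1+\varepsilon)}\qquad(0\le\varepsilon\le1).$$
Since $f_a$ is a density, Jensen's inequality also gives $\mathbb E_xf_a^{1+\varepsilon}\le(\mathbb E_xf_a^2)^\varepsilon$. For real $\eta$, take $\varepsilon=\tanh|\eta|$ to obtain
$$\mathbb Ee^{\eta bR_a}=(\cosh\eta)^b\sum_T(\tanh\eta)^{|T|}\hat f_a(T)^2\le\exp\{b\eta^2/2+2KN|\eta|\}.$$
Chernoff's bound gives $\mathbb P(|R_a|>2KN/b+u)\le2e^{-bu^2/2}$. Integrating this tail and choosing $C_0$ large,
$$(\mathbb E|R_a|^{2k})^{1/(2k)}\le2KN/b+C\sqrt{k/b}\le\delta.$$

**Step 4: the numerator.** The two draws satisfy $U^\top U'=\operatorname{diag}(R_1,\dots,R_q)$. Let $\varphi_\alpha$ be the coefficients of $\varphi$ in the orthonormal Hermite basis. Mehler's formula, Hölder's inequality and $|R_a|\le1$ give
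$$\|\mu\varphi\|_2^2=\sum_\alpha\varphi_\alpha^2\,\mathbb E\prod_aR_a^{\alpha_a}\le\sum_\alpha\varphi_\alpha^2\,\delta^{\min(|\alpha|,2k)}.\tag{9}$$
By condition (b), it follows that $\|A_{j,y}\|_2^2\le\delta^k\|h_{j,y}\|_2^2$.

**Step 5: the denominator.** Expand $\Lambda_j$ by Hermite degree to write
$$\bar\pi_j=\omega_j+\sum_{d=1}^{2k-1}V_d+V.$$
Here $V_d$ is a polynomial of degree at most $d$ in $Z_N$. By (9), $\|V_d\|_2^2\le\delta^d$ and $\|V\|_2^2\le\delta^{2k}$.

Put $\nu=(\omega_j/24)^2/\delta$, which is at least 2 for small $\delta$. By (4),
$$\Big\|\sum_dV_d\Big\|_\nu\le\sum_{d\ge1}(\nu\delta)^{d/2}\le\omega_j/12.$$
Applying Markov's inequality at level $\omega_j/4$ to this sum and to $V$ gives $\mathbb P(\bar\pi_j<\omega_j/2)\le3^{-\nu}+C\delta^{2k}$.

**Step 6: conclusion.** Let $F_j=G^c\cup\{\bar\pi_j<\omega_j/2\}$. Use Step 4 off $F_j$, and use (8) with Cauchy–Schwarz on $F_j$:
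$$\mathbb E\Big[\frac{A_{j,y}^2}{\bar\pi_j}\Big]\le\|h_{j,y}\|_4^2\Big\{\frac{2\delta^k}{\omega_j}+\mathbb P_h(F_j)^{1/2}\Big\}.$$
Steps 2 and 5 give $\mathbb P_h(F_j)\le2e^{-N}+3^{-\nu}+C\delta^{2k}$. Substitution in (7) completes the proof. ∎

## Appendix C: Proof of Theorem 7

Write $1/\lambda(s)=\sum_j\exp(a_j+v_j^\top s)$, where $a_j=(e_j-e_i)^\top a$ and $v_j=B^\top(e_j-e_i)$. The assumptions imply that $r_*\to\infty$ and, for large $N$, that $r_*\le\log N\le p/N$. Constants in this appendix do not depend on the degree.

**Upper bound.** Let $w$ be the Taylor polynomial of $1/\lambda$ at zero of degree $r=\lfloor r_*\rfloor$. The bound $\|(v^\top S)^d\|_2/d!\le(\sqrt2|v|)^d/\sqrt{d!}$ gives
$$\|1/\lambda-w\|_2^2\le C^r/r!,\qquad\mathbb E\|\nabla^dw\|^2\le C^{d+1}.$$
By (1), the squared bias is at most $C^r/r!$. Since $\kappa\ge r$, the terms $\kappa^d/d!$ increase up to $d=r$. Since $\kappa^r\le2^rN$, Theorem 1 bounds the variance by $C^r/r!$ as well. Stirling's formula gives the claimed bound.

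**Lower bound.** If $p/N\le\log N\log\log N$, then $r_*\log r_*\sim\log N$ and the bound $c/N$ from Lemma 2 suffices. Otherwise, fix $\epsilon>0$ and let $k$ be the smallest even integer above $(1+\epsilon)r_*$. Choose $j\ne i$, put $u=v_j/|v_j|$, and define
$$h(s)=c_0\,\frac{\mathrm{He}_k(2u^\top s)}{\sqrt{k!}}\,\frac{e^{-3|s|^2/2}}{\lambda(s)},$$
where $\mathrm{He}_k$ is the monic Hermite polynomial. Cramér's inequality $|\mathrm{He}_k(x)|\le1.09\sqrt{k!}\,e^{x^2/4}$ [18, 22.14.17] shows that $|h|\le1$ for some $c_0>0$ independent of $k$.

The identity $\mathbb E[e^{-3|S|^2/2}\varphi(S)]=2^{-q}\,\mathbb E\varphi(S/2)$ shows that $\lambda h$ is orthogonal to $\mathcal P_{k-1}$. It also gives
$$\mathbb Eh=\frac{c_02^{-q}}{\sqrt{k!}}\sum_le^{a_l+|v_l|^2/8}\Big(\frac{u^\top v_l}2\Big)^k\ge\frac{c^k}{\sqrt{k!}},$$
because $k$ is even.

For large $N$ we have $kp\le N^2$, so $\delta\le CN/p$. Hence $N\delta^k\le N^{-\epsilon+o(1)}$. Since $p/N>\log N\log\log N$, also $Ne^{-c/\delta}\to0$. The binary construction in the proof of Theorem 5 now gives $\mathcal R(\mathcal B)\ge(1-o(1))c^{2k}/k!$. Take logarithms and let $\epsilon\downarrow0$. ∎

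## Appendix D: Proof of Theorem 8

**Upper bound.** Since $Z-US$ is independent of $S$, the function $\mathbb E[g^i(Z)\mid S]$ lies in $\mathcal P_r$. By Definition 2, the bias (1) vanishes for $w=w_r$. Theorem 1 gives variance $O(\kappa^{\bar r}/N)$. When this exceeds 1, or when $N<4r+2$, use the estimator $0$.

**Lower bound.** If $\bar r=0$ or $p\le N$, use Lemma 2. Otherwise put $k=\bar r$. Let $\psi$ be $w_r$ minus its projection onto $\mathcal P_{k-1}$ in the inner product $\mathbb E[\lambda PP']$. Then $\lambda\psi$ is orthogonal to $\mathcal P_{k-1}$, and
$$\mathbb E\psi=\mathbb E[\lambda w_r\psi]=\mathbb E[\lambda\psi^2]>0.$$
We construct an outcome with regression proportional to $\psi$ whose entire conditional law satisfies Proposition 4(b).

Choose a basis $(P_a)$ of $\mathcal P_{k-1}$ with $P_0=1/\omega_i$ and $\mathbb E[\lambda P_a]=0$ for $a\ge1$. The functionals $\varphi\mapsto\mathbb E[\lambda P_a\varphi]$ are linearly independent on bounded functions. Hence there are bounded $\varphi_a$ with $\mathbb E[\lambda P_a\varphi_b]=\mathbf 1_{\{a=b\}}$, and we may take $\varphi_0=1$. Define $\Pi f=\sum_a\varphi_a\mathbb E[\lambda P_af]$. Then
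$$\Pi1=1,\qquad\Pi\psi=0,\qquad\|\Pi f\|_\infty\le C\|f\|_2,$$
and $\lambda(f-\Pi f)$ is orthogonal to $\mathcal P_{k-1}$.

For $y\in\mathbb Z$, let $\rho_y=(1-|\psi-y|)_+$. These functions satisfy $\sum_y\rho_y=1$ and $\sum_yy\rho_y=\psi$. Let $Q(y)\propto(1+|y|)^{-6}$. Since $\psi(S)$ has moments of all orders,
$$\|\rho_y\|_4\le\mathbb P(|\psi(S)|>|y|-1)^{1/4}\le CQ(y).$$
Set $h_{i,y}=\epsilon(\rho_y-\Pi\rho_y)$ and leave the other treatments unperturbed. Then
$$h_{i,y}\ge-C\epsilon Q(y),\qquad\sum_yh_{i,y}=0,\qquad\sum_yy\,h_{i,y}=\epsilon\psi,\qquad\|h_{i,y}\|_4\le C\epsilon Q(y).$$
For $\epsilon$ below a constant, conditions (a)–(c) hold with $\chi\le C\epsilon^2$. The regression is $\epsilon\psi(S)$, and all fourth moments are bounded. After dividing the outcomes by a fixed constant, both hypotheses lie in $\mathcal G_r$ and their targets differ by $c\epsilon$.

If $p\le N^2$, then $p^{-1/2}\le N/p$. If $p>N^2$, then $Np^{-k/2}\le1$. In both cases Proposition 4 gives
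$$\mathrm{KL}(\mathbb P_h\|\mathbb P_0)\le C\epsilon^2(1+N/\kappa^k).$$
Choose $\epsilon^2=c\min\{1,\kappa^k/N\}$ so that this is at most 1, and apply Lemma 2. The argmax statement follows from Lemma 3. ∎

## Appendix E: Proof of Proposition 9

**Softmax.** We invert moments, as in [7]. Replacing $(U,B)$ by $(UO,BO)$ for an orthogonal $O$ leaves the model unchanged and replaces $M$ by $MO$. We may thus assume that $M$ is symmetric positive definite. The parameter $\beta=(a,B)$ still ranges over a compact set.

The pair $(\mathbb Ee_D,M)$ is the gradient in $\beta$ of $\mathbb E\log\sum_j\exp\{e_j^\top(a+BS)\}$. This function has a positive definite Hessian, so it is strongly convex on bounded sets. The matrix square root is Lipschitz on compact sets of positive definite matrices. Hence $\beta$ is a Lipschitz function of $(\mathbb Ee_D,M^2)$.

Reserve a third of the sample. Estimate $\mathbb Ee_D$ by a sample mean, and $M^2$ by the average of $e_{D_l}Z_l^\top Z_me_{D_m}^\top$ over $l\ne m$. The latter is unbiased because $\mathbb E[e_DZ^\top]=MU^\top$. Its linear and degenerate parts have variances $O(1/N)$ and $O(p/N^2)$. Minimum distance over a finite $1/N$-net gives $\mathbb E|\hat\beta-\beta|^2\le C\kappa/N$.

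Run Algorithm 1 on the remaining data with the fitted link and its polynomial $w$. Conditionally on $\hat\beta$, this is estimator (3) with the true $t$ and the polynomial $\tilde w(s)=w(\hat M^{-1}Ms)$.

For Theorem 5, the minimizers in Definition 1 satisfy $\mathbb E|\lambda_\beta w|\le2$, so their coefficients are uniformly bounded. For such $w$, the quantity $\mathbb E|1-\lambda_\beta(S)w(TS)|$ is uniformly Lipschitz in $(\beta,T)$ on bounded sets. The conditional bias is therefore at most $\mathcal E^i_r+C|\hat\beta-\beta|$, and the conditional variance is $O(\kappa^r/N)$. Both extra terms vanish in the limit when $r\ge1$.

For Theorem 7, $\tilde w$ is the Taylor polynomial of a sum of exponentials with bounded parameters. That sum is within $C|\hat\beta-\beta|$ of $1/\lambda$ in $L^2$. Appendix C applies with an additional squared bias $O(\kappa/N)=N^{-1+o(1)}$. This does not change the rate, because $r_*\log r_*\le\log N$.

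**Argmax with three treatments.** After an orthogonal change of index, the treatment regions are consecutive planar sectors with angles $2\pi\omega_j$, starting at a fixed axis. Thus $M$ and $w_r$ are smooth functions of $\omega=(\omega_1,\omega_2,\omega_3)$.

Write the estimator as $\sum_{|\alpha|\le r}c_\alpha(\omega)T_\alpha$, where $T_\alpha$ is (3) computed with $e_j$ in place of $t(j)$ and with $w=s^\alpha$. The $c_\alpha$ are bounded and Lipschitz on the compact parameter set. By Theorem 1 applied to $(Ms)^\alpha$, each $T_\alpha$ has bounded mean and variance $O(\kappa^r/N)$.

Let $\hat\omega$ be a point of the parameter set nearest to the empirical treatment frequencies. Substituting $\hat\omega$ for $\omega$ changes the estimator by at most $C|\hat\omega-\omega|+C\sum_\alpha|T_\alpha-\mathbb ET_\alpha|$. The mean square of this quantity is $O(\kappa^r/N)$. ∎

## References

[1] Y. Huang, C. H. Leung, Q. Wu, and X. Yan, "Robust orthogonal machine learning of treatment effects," arXiv:2103.11869.

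[2] V. Chernozhukov et al., "Double/debiased machine learning for treatment and structural parameters," *Econometrics Journal*, 2018.

[3] L. Mackey, V. Syrgkanis, and I. Zadik, "Orthogonal machine learning: Power and limitations," *ICML*, 2018.

[4] Y. Wang and R. D. Shah, "Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders," arXiv:2011.08661.

[5] F. Su, W. Mou, P. Ding, and M. J. Wainwright, "When is the estimated propensity score better? High-dimensional analysis and bias correction," arXiv:2303.17102.

[6] M. Celentano and M. J. Wainwright, "Challenges of the inconsistency regime: Novel debiasing methods for missing data models," arXiv:2309.01362.

[7] X. Chen, L. Liu, and R. Mukherjee, "Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics," arXiv:2408.06103.

[8] Y. Cai, A. Kalavasis, K. Mamali, A. Mehrotra, and M. Zampetakis, "What makes treatment effects identifiable? Characterizations and estimators beyond unconfoundedness," arXiv:2506.04194.

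[9] L. H. Dicker, "Variance estimation in high-dimensional linear models," *Biometrika*, 2014.

[10] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[11] J. Robins, L. Li, E. Tchetgen, and A. van der Vaart, "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 1999.

[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 2011.

[14] Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy, "Causal inference with high-dimensional discrete covariates," arXiv:2405.00118.

[15] J. Kahn, G. Kalai, and N. Linial, "The influence of variables on Boolean functions," *FOCS*, 1988.

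[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapters 9–11.

[17] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Annales de l'Institut Fourier*, 1970.

[18] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*, National Bureau of Standards, 1964.
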